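# Can One Hear the Shape of a Planar Minimally Rigid Formation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the singular values of the normalized rigidity matrix determine the shape of a planar formation of $N\ge3$ agents with a known minimally rigid graph. There are $2N-3$ singular values with a fixed sum of squares, and a shape has $2N-4$ parameters, so the two counts agree. We prove that the sum of squares is the only algebraic relation among the coefficients of the associated characteristic polynomial, for every minimally rigid graph except the triangle $K_3$ and the complete bipartite graph $K_{3,3}$. For each non-exceptional graph, the singular values determine almost every formation up to finitely many shapes. The number of these shapes is even, so almost every formation shares its singular values with a formation that is not similar to it, even after relabeling. For $K_3$ and $K_{3,3}$, almost every formation shares its singular values with a continuum of shapes. The proof degenerates the edge directions, one at a time, in an order built from two trees.

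**Index Terms.** Formation control, rigid graph theory, normalized rigidity matrix, inverse eigenvalue problems, identifiability.

## I. Introduction

Distance-based formation control holds a group of agents in a desired shape by regulating the edge lengths of a rigid graph [2]. Minimally rigid graphs do this with the fewest edges. Under the gradient law for the distance errors, the local decay rates are proportional to the squared singular values of the normalized rigidity matrix $\bar R_p$. The singular values are also the natural frequencies of the framework when its agents are unit masses and its edges are unit springs.

In [1], Aryankia and Selmic note that the trace of $\bar R_p\bar R_p^T$ equals $2(2N-3)$ for a planar minimally rigid formation, and deduce that the minimum singular value is at most $\sqrt2$. They also use this singular value as a performance index, comparing it with the value $\sqrt{2-\sqrt2}$ of their desired square. This raises two questions. Is the trace identity the only identity satisfied by the singular values? How much of the shape do the singular values certify?

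Existing work on this spectrum mainly concerns individual eigenvalues. The smallest one is studied as a measure of rigidity in [3], [4], and [5] lowers the bound $\sqrt2$ to the sharp value $1$ for $N\ge4$. For complete graphs, the largest eigenvalue does not depend on the positions [4], and special configurations have further fixed eigenvalues [6], [7]. In particular, [6, Proposition 4.4] gives families of complete planar frameworks with a common spectrum.

Recovering a shape from a spectrum is the problem popularized by Kac [8]. It is studied for metric graphs in [9], and in [10] for polyhedra with as many parameters as eigenvalues. In the additive inverse eigenvalue problem [11], [12], the unknowns are diagonal entries that can be varied independently. Here the diagonal of $\bar R_p\bar R_p^T$ is constant, and the unknowns enter through cosines of coupled angles. To the best of our knowledge, the inverse problem for $\bar R_p$ has not been considered.

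The contributions of this paper, all for planar minimally rigid graphs with $N\ge3$, are as follows.

(i) Apart from the trace, the coefficients of the characteristic polynomial of $\bar R_p\bar R_p^T$ are algebraically independent if and only if the graph is neither $K_3$ nor $K_{3,3}$ (Theorem 3).

(ii) For every other graph and almost every formation, the number of shapes with the same singular values is finite and even. For $K_3$ and $K_{3,3}$, almost every formation has a continuum of such shapes (Theorem 4).

(iii) For non-exceptional graphs and near almost every desired formation, the singular values together with one distance give an error index equivalent to the distance error. Fewer than $2N-4$ singular values do not suffice (Corollary 1).

The proofs borrow several ideas. Edge directions are used as coordinates in the theory of parallel drawings [13]. Decompositions of rigid graphs into two trees appear in [14]. Degenerations in the complex coordinates $x\pm\mathrm iy$ are used in [15] to count realizations with given edge lengths. Degree modulo two is applied to edge lengths in [16], [17]. The new steps are a criterion under which each degeneration lowers the dimension of the set of spectra, and the construction of an order that meets this criterion.

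## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $G=(V,E)$ be a simple graph with $N\ge3$ vertices, and let $p=(p_1,\dots,p_N)\in\mathbb R^{2N}$ consist of distinct points. We write $\mathbf 1_A$ for the indicator vector of a set $A\subset V$, and abbreviate a singleton $\{i\}$ to $i$. For an edge $e=ij$ with a fixed orientation, let $b_e=\mathbf 1_i-\mathbf 1_j$, and let $\theta_e\in\mathbb R/\pi\mathbb Z$ be the direction of $p_i-p_j$. The graph Laplacian is $L=\sum_e b_eb_e^T$.

The row of the normalized rigidity matrix $\bar R_p$ that belongs to $e$ is

$$
b_e^T\otimes\frac{(p_i-p_j)^T}{\|p_i-p_j\|}=\pm\, b_e^T\otimes(\cos\theta_e,\ \sin\theta_e). \tag{1}
$$

The matrix $\bar R=\bar R_p\bar R_p^T$ has diagonal entries $2$. Its entry for two edges with a common vertex is the cosine of the angle between them, and its other entries vanish.

The graph is *minimally rigid* if $|E|=2N-3$ and every set of $k\ge2$ vertices spans at most $2k-3$ edges.

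**Theorem 1 ([18]).** If $G$ is minimally rigid, then $\operatorname{rank}\bar R_p=2N-3$ for all $p$ outside a proper algebraic subset of $\mathbb R^{2N}$.

By the edge counts, a minimally rigid graph is connected, has minimum degree $2$ or $3$, and contains no $K_4$. A set of $k\ge2$ vertices that spans exactly $2k-3$ edges is *tight*. If two tight sets share at least two vertices, their intersection is tight, because the number of spanned edges is supermodular.

**Theorem 2 (matroid partition [19]).** Let two matroids on the same finite set have rank functions $r_1,r_2$. The set can be partitioned into an independent set of the first and an independent set of the second if and only if $|F|\le r_1(F)+r_2(F)$ for every subset $F$.

The following example shows that the inverse problem is already delicate for the formation used in [1].

**Example 1.** Consider a rectangle with its four sides and one diagonal, and let $\alpha$ be the angle between the diagonal and a side. Adjacent sides are orthogonal. Hence the only nonzero entries of $\bar R-2I$ lie in the row and column of the diagonal edge, and they are $\cos\alpha,\sin\alpha,\cos\alpha,\sin\alpha$. The eigenvalues of $\bar R$ are therefore

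$$
2-\sqrt2,\quad 2,\quad 2,\quad 2,\quad 2+\sqrt2 .
$$

Every rectangle has the same five singular values as the square.

### B. Problem Formulation

**Assumption 1.** The graph $G$ is fixed and minimally rigid, with $N\ge3$, and the agents lie in the plane.

A *formation* is a configuration $p$ of distinct points with $\operatorname{rank}\bar R_p=2N-3$. The set $\Omega$ of formations is open and has full measure. Two formations $p,q$ have the same *shape* if $q_{\pi(i)}=\phi(p_i)$ for all $i$, where $\pi$ is an automorphism of $G$ and $\phi$ is a similarity of the plane, possibly reversing orientation.

The singular values $\sigma(p)=(\sigma_1\le\dots\le\sigma_{2N-3})$ of $\bar R_p$ depend only on the shape. The problem is to determine how many shapes have given singular values.

Let $\mathbb T$ be the torus $(\mathbb R/\pi\mathbb Z)^E$ modulo the addition of a common angle. Its dimension is $2N-4$. The finite group $\Gamma=\operatorname{Aut}(G)\times\{\pm1\}$ acts on $\mathbb T$ by permuting edges and by changing the sign of all angles. Write

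$$
\det(\lambda I-\bar R)=\lambda^{2N-3}+c_1\lambda^{2N-4}+\dots+c_{2N-3}.
$$

The trace identity says that $c_1=-2(2N-3)$. By (1), the other coefficients define a $\Gamma$-invariant analytic map

$$
\chi=(c_2,\dots,c_{2N-3}):\ \mathbb T\to\mathbb R^{2N-4}. \tag{2}
$$

The next lemma is a form of the parallel drawing correspondence [13].

**Lemma 1.** The direction map $\theta:\Omega\to\mathbb T$ is a submersion. Its image $\mathcal U$ is open and has full measure. Two formations have the same shape if and only if their images lie in the same $\Gamma$-orbit.

*Proof:* Let $M(\theta)$ have rows $b_e^T\otimes(-\sin\theta_e,\cos\theta_e)$. At a formation, $M(\theta)$ has the same rank as $\bar R_p$. Up to nonzero row factors, it is the Jacobian of $p\mapsto(\theta_e)$. Thus $\theta$ is a submersion.

The kernel of $M(\theta)$ consists of the configurations whose edge vectors are parallel to the prescribed directions. At rank $2N-3$, it is spanned by the two translations and one further vector. Hence the directions determine a formation up to translation and multiplication by a nonzero real number. Rotations add a common angle and reflections also change signs, which proves the statement about shapes.

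Finally, $\theta\in\mathcal U$ exactly when $M(\theta)$ has rank $2N-3$ and, for each $i\ne j$, appending the rows $(\mathbf 1_i-\mathbf 1_j)^T\otimes I_2$ raises the rank to $2N-2$. Each condition says that a sum of squared minors is nonzero. By Theorem 1, none of these analytic functions vanishes identically, so their zero sets are closed and null. $\blacksquare$

## III. Reduction of the Spectral Problem

### A. Degeneration of Edge Directions

Put $w_e=\exp(2\mathrm i\theta_e)$. For displacement coordinates $x,y\in\mathbb R^N$, put $\xi=x-\mathrm iy$ and $\eta=x+\mathrm iy$. The quadratic form of $4\bar R_p^T\bar R_p-2\mu I$ becomes

$$
\sum_{g\in F}\Big(w_g(b_g^T\xi)^2+w_g^{-1}(b_g^T\eta)^2\Big)+2\xi^T(L-\mu I)\eta \tag{3}
$$

with $F=E$. From now on, $\xi,\eta\in\mathbb C^N$ are independent vectors and the $w_g$ are independent nonzero complex numbers. Orthogonality refers to the bilinear product $\xi^T\eta$.

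For a forest $P\subset E$, let $X_P\subset\mathbb C^N$ be the space of vectors that are constant on each component of $(V,P)$. For edge-disjoint forests $P,Q$, take $F=E\setminus(P\cup Q)$ and let $D_{P,Q}(\mu;w)$ be the determinant of the form (3) on $X_P\times X_Q$. It is a polynomial in $\mu$ whose coefficients are Laurent polynomials in $w$. A change of bases multiplies it by a nonzero constant. When $w_e=\exp(2\mathrm i\theta_e)$, we have

$$
D_{\emptyset,\emptyset}(2\lambda;w)=\text{const}\cdot\lambda^3\det(\lambda I-\bar R). \tag{4}
$$

Suppose that $D_{P,Q}\not\equiv0$. Let $\mathcal V(P,Q)$ be the Zariski closure of the set of nonzero polynomials $D_{P,Q}(\cdot\,;w)$ in the projective space of polynomials of degree at most $2N$. This variety is irreducible, since it is the closure of a rational image of a complex torus.

**Lemma 2.** Let $e\in F$, let $P+e$ be a forest, and suppose that $D_{P+e,Q}\not\equiv0$. Then $D_{P,Q}\not\equiv0$ and $\mathcal V(P+e,Q)\subset\mathcal V(P,Q)$. The same holds when $e$ is added to $Q$ instead.

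*Proof:* Use a basis of $X_P$ consisting of one vector with $b_e^T\xi=1$, followed by a basis of $X_{P+e}$. Let $w_e\to\infty$ with the other variables fixed. The first diagonal entry of the matrix of (3) is $w_e+O(1)$, and all other entries are bounded. The complementary minor tends to $D_{P+e,Q}$. Hence $w_e^{-1}D_{P,Q}\to D_{P+e,Q}$, and the inclusion follows because $\mathcal V(P,Q)$ is closed. For $Q+e$, let $w_e\to0$. $\blacksquare$

The two leading coefficients in $\mu$ will show when these inclusions are strict.

**Lemma 3.** Let $\dim X_Q=k$.

(i) If $\dim X_P=k$ and $X_P\cap X_Q^\perp=0$, then $D_{P,Q}$ has degree $2k$ in $\mu$, and its two leading coefficients do not depend on $w$.

(ii) Suppose that $\dim X_P=k+1$, that $X_P\cap X_Q^\perp$ is spanned by a real vector $\xi_0$, and that $b_g^T\xi_0\neq0$ for some $g\in F$. Then $D_{P,Q}$ has degree $2k$ in $\mu$. If the ratio of its two leading coefficients does not depend on $w$, then there is a real $\zeta\in X_P$ with

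$$
\zeta-L\xi_0\in X_Q^\perp,\qquad (b_g^T\xi_0)(b_g^T\zeta)=0\quad\text{for all }g\in F. \tag{5}
$$

*Proof:* In both cases, choose a real basis $\eta_1,\dots,\eta_k$ of $X_Q$ and real vectors $\xi_1,\dots,\xi_k\in X_P$ with $\xi_i^T\eta_j=\delta_{ij}$. On these $2k$ vectors, (3) has the matrix $K-\mu J$, where $J=\left[\begin{smallmatrix}0&I\\ I&0\end{smallmatrix}\right]$ and $K$ does not depend on $\mu$. We have

$$
\det(K-\mu J)=(-1)^k\big(\mu^{2k}-\kappa\mu^{2k-1}+\cdots\big),\qquad \kappa=\operatorname{tr}(JK)=2\sum_{i=1}^k\xi_i^TL\eta_i .
$$

This proves (i).

For (ii), let $L_w=\sum_{g\in F}w_gb_gb_g^T$. The vector $\xi_0$ borders $K-\mu J$ with the diagonal entry $a=\xi_0^TL_w\xi_0\not\equiv0$ and with a column $c$, whose entries are $\xi_0^TL_w\xi_i$ and $\xi_0^TL\eta_i$. Define

$$
\zeta_0=\sum_{i=1}^k(\xi_0^TL\eta_i)\,\xi_i .
$$

Then $\zeta_0-L\xi_0\in X_Q^\perp$ and $c^TJc=2\xi_0^TL_w\zeta_0$. Since $(K-\mu J)^{-1}=-J/\mu+O(\mu^{-2})$, the Schur complement formula gives

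$$
(-1)^kD_{P,Q}=a\mu^{2k}+\big(2\xi_0^TL_w\zeta_0-\kappa a\big)\mu^{2k-1}+\cdots .
$$

If the ratio of these coefficients is constant, then $\xi_0^TL_w\zeta_0=\gamma a$ identically for some constant $\gamma$. This constant is real, because both linear forms in $w$ have real coefficients. Comparing the coefficients of each $w_g$ gives (5) with $\zeta=\zeta_0-\gamma\xi_0$. $\blacksquare$

### B. Degeneration Schedules

A *schedule* consists of an ordering $t=v_0,v_1,\dots,v_{N-1}$ of $V$ and a partition of $E$ into three parts:

- a spanning tree $\mathcal P$ of $G-t$;
- edges $f_1,\dots,f_{N-2}$, where $f_j$ joins $v_j$ to an earlier vertex;
- one reserved edge $g_0$ incident with $t$.

For $0\le j\le N-2$, put $T_j=\{v_0,\dots,v_j\}$ and $W_j=V\setminus T_j$. For $j\ge1$, let $Z_j$ be the vertex set of the component of $v_j$ in the induced forest $\mathcal P[T_j-t]$. Let $e_j$ be the edge of $\mathcal P$ that joins $Z_j$ to its earliest $\mathcal P$-neighbor in $W_j$. This edge exists and is unique because $\mathcal P$ is a tree and $W_j\ne\emptyset$. Set

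$$
P_j=\{e_1,\dots,e_j\},\qquad Q_j=\{f_1,\dots,f_j\}.
$$

We claim that $P_j$ consists of all edges of $\mathcal P[T_j-t]$, together with the edge from each component of this forest to its earliest $\mathcal P$-neighbor in $W_j$. This follows by induction. The components of $\mathcal P[T_{j-1}-t]$ that are $\mathcal P$-adjacent to $v_j$ have $v_j$ as their earliest neighbor. They are therefore already joined to $v_j$ in $P_{j-1}$, and together with $v_j$ they form $Z_j$. All other components keep their earliest neighbors.

It follows that the components of $(V,P_j)$ are $\{t\}$ and one component for each $u\in W_j$. It also follows that the component of $v_j$ in $(V,P_{j-1})$ is $Z_j$.

For $u\in W_j$, let $m_j(u)\ge1$ be the size of the component of $u$ in $(V,P_{j-1})$. It equals $1$ if $u$ has no $\mathcal P$-neighbor in $T_{j-1}$. Let $d(u,A)$ be the number of edges of $G$ between $u$ and $A$. The *load* of a nonempty set $A\subset T_j$ is

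$$
\nu_j(A)=\frac1{|A|}\sum_{u\in W_j}m_j(u)\,d(u,A). \tag{6}
$$

Step $j\in\{1,\dots,N-2\}$ is *separating* if at least one of the following holds:

(S1) $\nu_j(Z_j)>\nu_j(t)$;

(S2) the neighborhoods of $Z_j$ and of $t$ in $W_j$ intersect but are not equal.

The edge $e_j$ ensures that $\nu_j(Z_j)>0$. Thus (S1) holds whenever $t$ has no neighbor in $W_j$.

**Lemma 4.** If $G$ has a schedule with $r$ separating steps, then $\dim\mathcal V(\emptyset,\emptyset)\ge N-2+r$.

*Proof:* The edges of $Q_j$ form a spanning tree of $T_j$. Hence $\dim X_{Q_j}=N-j$, and $X_{Q_j}^\perp$ consists of the vectors that vanish on $W_j$ and have sum zero.

A vector of $X_{P_j}$ that vanishes on $W_j$ is supported on $t$. So $X_{P_j}\cap X_{Q_j}^\perp=0$, and Lemma 3(i) applies to $(P_j,Q_j)$. In the same way, for $j\geq1$ the space $X_{P_{j-1}}\cap X_{Q_j}^\perp$ is spanned by

$$
\xi_0=\frac{\mathbf 1_{Z_j}}{|Z_j|}-\mathbf 1_t .
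$$

Since $b_{e_j}^T\xi_0\ne0$, Lemma 3(ii) applies to $(P_{j-1},Q_j)$.

Put $\mathcal A_j=\mathcal V(P_j,Q_j)$ and $\mathcal B_j=\mathcal V(P_{j-1},Q_j)$. Lemma 2 gives a chain of irreducible varieties

$$
\mathcal A_0\supset\mathcal B_1\supset\mathcal A_1\supset\dots\supset\mathcal B_{N-2}\supset\mathcal A_{N-2}.
$$

Each strict inclusion lowers the dimension. The variety $\mathcal A_{j-1}$ contains polynomials of degree $2(N-j+1)$, while those in $\mathcal B_j$ have degree at most $2(N-j)$. This gives $N-2$ strict inclusions. It remains to prove that $\mathcal B_j\ne\mathcal A_j$ when step $j$ is separating.

Suppose that $\mathcal B_j=\mathcal A_j$. The linear relation between the two leading coefficients on $\mathcal A_j$ then holds on $\mathcal B_j$. Lemma 3(ii) provides a real $\zeta\in X_{P_{j-1}}$ satisfying (5). Write $Z=Z_j$, let $z$ be the value of $\zeta$ on $Z$, and let $z'=\zeta(t)$. The first condition in (5) gives

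$$
\zeta(u)=d(u,t)-\frac{d(u,Z)}{|Z|}\qquad(u\in W_j), \tag{7}
$$

$$
0=\sum_{v\in V}\zeta(v)=|Z|z+z'+\nu_j(t)-\nu_j(Z). \tag{8}
$$

Every edge $g$ between $W_j$ and $Z\cup\{t\}$ lies outside $P_{j-1}\cup Q_j$ and has $b_g^T\xi_0\ne0$. The same is true of $g_0$. By (5), $\zeta$ has equal values at the two ends of each of these edges. Thus, on $W_j$, it equals $z$ at the neighbors of $Z$ and $z'$ at the neighbors of $t$. By (7), it vanishes on the rest of $W_j$. Recall that $Z$ has a neighbor in $W_j$. There are three cases.

*Case 1: $t$ has no neighbor in $W_j$.* By (7), $\zeta\le0$ on $W_j$ and $z<0$. Hence $\zeta\le0$ on $V-t$. The edge $g_0$ gives $z'\le0$ as well. The sum of $\zeta$ is negative, which contradicts (8).

*Case 2: $Z$ and $t$ have a common neighbor in $W_j$.* Then $z=z'$, so $\zeta$ takes only the values $z$ and $0$. Its sum is zero, so $\zeta=0$. By (7), $d(u,t)=d(u,Z)/|Z|$ for all $u\in W_j$. Both (S1) and (S2) fail.

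*Case 3: the two neighborhoods are nonempty and disjoint.* Then (S2) fails. By (7), $z'=1$ and $|Z|z\le-1$. Now (8) gives $\nu_j(Z)\le\nu_j(t)$, so (S1) fails too.

Therefore step $j$ is not separating. $\blacksquare$

### C. Schedule Design

Only the steps at which $t$ still has a neighbor in $W_j$ need attention. We arrange for these steps to follow a chordless cycle through $t$.

**Lemma 5.** Under Assumption 1, if $G$ is neither $K_3$ nor $K_{3,3}$, it has a schedule in which every step is separating. Each of $K_3$ and $K_{3,3}$ has a schedule in which every step after the first is separating.

*Proof:* Suppose first that $G$ is not regular, so that $N\ge4$. Call a vertex *heavy* if its degree is at least $4$. Let $t$ be a vertex of minimum degree. If this degree is $3$, choose $t$ adjacent to a heavy vertex, which is possible because $G$ is connected. Choose a vertex $s\ne t$ that is not adjacent to $t$. It exists because minimum degree $3$ forces $N\ge6$.

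*Part 1: two trees.* Let $S$ be the smallest tight set containing $s$ and $t$. Then $|S|\ge3$. Some edge $g$ joins $t$ to $S-t$, since otherwise $S-t$ would span too many edges. Every tight set containing $s$ and $t$ spans $g$.

For $F\subset E-g$, let $r_t(F)$ be the graphic rank of the set of edges of $F$ not incident with $t$. Define $r_s(F)$ similarly. These are matroid rank functions. We claim that

$$
|F|\le r_t(F)+r_s(F).
$$

All three quantities are additive over the blocks of $F$, so it suffices to consider one block. A single edge satisfies the inequality because $st\notin E$. For a 2-connected block on $k$ vertices, $r_t$ equals $k-2$ if the block contains $t$ and $k-1$ otherwise, and likewise for $r_s$. The inequality could therefore fail only for a block that contains both $s$ and $t$ and has $2k-3$ edges. Such a block would contain $g$. This proves the claim.

By Theorem 2, the $2N-4$ edges of $E-g$ split into a forest avoiding $t$ and a forest avoiding $s$. Each has at most $N-2$ edges, so they are spanning trees of $G-t$ and $G-s$.

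Call a spanning tree $\mathcal P$ of $G-t$ *admissible* if $H=E\setminus\mathcal P$ forms a connected spanning subgraph of $G-s$ with a cycle through $t$. We have just constructed an admissible tree. Since $H$ has $N-1$ edges and $N-1$ vertices, its cycle

$$
C=t\,x_1\cdots x_l\,t,\qquad l\ge2,
$$

is unique. All edges at $t$ lie in $H$. If $\deg t=3$, the third neighbor $y$ of $t$ therefore lies outside $C$. Choose an admissible $\mathcal P$ with $l$ minimal. If $\deg t=3$, also maximize $\deg y$ subject to this.

*Part 2: exchanges.* Let $h\in\mathcal P$ be an edge not incident with $s$. Let $f$ be an edge of $C-t$ joining the two components of $\mathcal P-h$. Then $\mathcal P-h+f$ is a spanning tree of $G-t$, and $H-f+h$ is connected. The new tree is admissible whenever $H-f+h$ has a cycle through $t$. This exchange gives three properties.

(a) *The cycle $C$ has no chord in $G$.* A chord lies in $\mathcal P$, so it has the form $h=x_ix_k$ with $k\ge i+2$. Some edge $f$ of the path $x_i\cdots x_k$ joins the two components of $\mathcal P-h$. Exchanging $h$ and $f$ shortens the cycle through $t$, a contradiction.

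(b) *If $\deg t=3$, then $y$ is adjacent to at most one $x_i$.* Suppose that $y$ is adjacent to $x_i$ and $x_k$, with $i<k$. Both edges lie in $\mathcal P$, because $H$ has only one cycle. As $G$ contains no $K_4$, we have $l\ge3$. Hence $i\le l-2$ or $k\ge3$, and after reversing $C$ if necessary we may assume $i\le l-2$. Take $h=yx_i$. The vertices $x_i$ and $x_k$ lie in different components of $\mathcal P-h$, so $f$ can be chosen on the path $x_i\cdots x_k$. The new cycle $t\,x_1\cdots x_i\,y\,t$ is shorter than $C$, a contradiction.

(c) *If $\deg t=3$ and $y$ is adjacent to $x_i$, then $y$ or $x_i$ is heavy.* Suppose that both have degree $3$. A heavy neighbor of $t$ then lies on $C$, and we may assume it is $x_1$. Thus $i\ge2$. The only edge of $\mathcal P$ at $x_i$ is $h=yx_i$, so $h$ can be exchanged with $f=x_{i-1}x_i$. The new cycle $t\,y\,x_i\cdots x_l\,t$ is no longer than $C$, and the neighbor of $t$ outside it is the heavy vertex $x_1$. This contradicts the choice of $\mathcal P$.

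If $\deg t=3$, we orient $C$ so that $y$ is not adjacent to $x_l$ and at least one of $x_1,y$ is heavy. To do so, suppose first that $y$ is adjacent to an end of the path $C-t$. Call that end $x_1$ and use (b) and (c). Otherwise, use the fact that $t$ has a heavy neighbor.

*Part 3: the ordering.* Reserve $g_0=tx_l$, and root the tree $H-g_0$ at $t$. Any ordering of $V-s$ with parents before children, followed by $s$, defines a schedule in which $f_j$ joins $v_j$ to its parent. We prescribe only its beginning.

Suppose that $\deg t=2$. Take $v_j=x_j$ for $1\le j\le l$. For $j<l$, property (a) gives $Z_j=\{x_j\}$ and $\nu_j(t)=m_j(x_l)=1$. The vertex $x_j$ is adjacent to $x_{j+1}$ and has a $\mathcal P$-neighbor outside $C$. Both lie in $W_j$, so $\nu_j(Z_j)\ge2$. For $j\ge l$, the vertex $t$ has no neighbor in $W_j$. Thus (S1) holds at every step.

Suppose that $\deg t=3$. Let $v_1$ be a heavy member of $\{x_1,y\}$, let $v_2$ be the other member, and take $v_j=x_{j-1}$ for $3\le j\le l+1$. At the first step,

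$$
\nu_1(Z_1)=\deg v_1-1\ge3>2=\nu_1(t).
$$

For $2\le j\le l$, we have $T_j=\{t,y,x_1,\dots,x_{j-1}\}$. The only neighbor of $t$ in $W_j$ is $x_l$, which has no $\mathcal P$-neighbor in $T_j$. Hence $\nu_j(t)=1$. By (a) and (b), there are two possibilities.

- $Z_j=\{v_j\}$. Then $v_j$ has exactly one neighbor in $T_j$, so $\nu_j(Z_j)\ge2$.
- $Z_j=\{y,x_{j-1}\}$. Each of these vertices has exactly two neighbors in $T_j$, and one of them is heavy by (c). At least three edges join $Z_j$ to $W_j$, so $\nu_j(Z_j)\ge3/2$.

For $j>l$, the vertex $t$ has no neighbor in $W_j$. Again (S1) holds at every step.

*Part 4: regular graphs.* A regular minimally rigid graph has degree $2$ and three vertices, or degree $3$ and six vertices. It is therefore $K_3$, the triangular prism, or $K_{3,3}$. Label the prism with triangles $123$ and $456$ and further edges $14,25,36$. Label $K_{3,3}$ with parts $\{1,2,3\}$ and $\{4,5,6\}$. Table I gives the schedules.

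**Table I. Schedules for the regular minimally rigid graphs.**

| Graph | Ordering | $\mathcal P$ | $f_1,f_2,\dots$ | $g_0$ |
|---|---|---|---|---|
| $K_3$ | 1, 2, 3 | 23 | 12 | 13 |
| Prism | 1, 2, 4, 3, 5, 6 | 25, 36, 46, 56 | 12, 14, 23, 45 | 13 |
| $K_{3,3}$ | 1, 4, 5, 2, 6, 3 | 25, 34, 35, 36 | 14, 15, 24, 26 | 16 |

For the prism, the two neighborhoods at step 1 are $\{3,5\}$ and $\{3,4\}$, so (S2) holds. At step 2, $\nu_2(Z_2)=3>1=\nu_2(t)$. For $K_{3,3}$, we have $\nu_2(Z_2)=3$ and $\nu_3(Z_3)=3/2$, while $\nu_2(t)=\nu_3(t)=1$. At all later steps of these two schedules, $t$ has no neighbor in $W_j$. The schedule of $K_3$ has only one step. $\blacksquare$

## IV. Main Result

We first determine when the trace identity is the only relation.

**Theorem 3.** Under Assumption 1, the maximal rank of the Jacobian of the map (2) is

$$
\begin{cases}2N-5, & G=K_3\ \text{or}\ G=K_{3,3},\\[2pt] 2N-4, & \text{otherwise.}\end{cases}
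$$

The coefficients $c_2,\dots,c_{2N-3}$ are algebraically independent functions of the formation if and only if $G$ is neither $K_3$ nor $K_{3,3}$.

*Proof:* By (4), the $c_k$ are Laurent polynomials in $w$, and $\dim\mathcal V(\emptyset,\emptyset)$ is the maximal rank of their complex Jacobian. A nonzero Laurent polynomial cannot vanish on the whole torus $|w_e|=1$. Applied to the minors of the Jacobian, this shows that the same rank is attained for real angles.

Lemmas 4 and 5 show that this rank is at least $2N-4$ for the non-exceptional graphs, and at least $2N-5$ for $K_3$ and $K_{3,3}$. It cannot exceed $2N-4$. When it equals $2N-4$, the set $\chi(\mathcal U)$ has nonempty interior, which gives algebraic independence. It remains to find a relation for each exceptional graph.

For $K_3$, place the centroid at the origin. By (1),

$$
\bar R_p^T\bar R_p\,p=(L\otimes I_2)p=3p,
$$

as observed in [4]. Thus $3$ is always an eigenvalue of $\bar R$, which is a nontrivial affine relation between $c_2$ and $c_3$.

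For $K_{3,3}$, let $\alpha_v,\beta_v,\gamma_v$ be the cosines of the three angles between the edges at a vertex $v$. The Gram matrix of three unit vectors in the plane is singular, so

$$
\alpha_v^2+\beta_v^2+\gamma_v^2-2\alpha_v\beta_v\gamma_v=1 .
$$

Since $K_{3,3}$ has no triangle, any three pairwise adjacent edges share a vertex. With $B=\bar R-2I$, it follows that

$$
\operatorname{tr}B^2=2\sum_v(\alpha_v^2+\beta_v^2+\gamma_v^2),\qquad \operatorname{tr}B^3=6\sum_v\alpha_v\beta_v\gamma_v .
$$

Summing the Gram identity over the six vertices gives

$$
3\sum_{k=1}^9(\sigma_k^2-2)^2-2\sum_{k=1}^9(\sigma_k^2-2)^3=36. \tag{9}
$$

By Newton's identities, (9) is a nontrivial affine relation between $c_2$ and $c_3$. $\blacksquare$

### A. Identifiability Analysis

We now count the shapes that have given singular values.

**Theorem 4.** Under Assumption 1, there is an open set $\Omega_0\subset\Omega$ of full measure such that the following holds for every $p\in\Omega_0$.

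(i) If $G$ is neither $K_3$ nor $K_{3,3}$, the number of shapes with singular values $\sigma(p)$, including the shape of $p$, is finite and even. The singular values at $p$ are distinct, and any $2N-4$ of them form analytic local coordinates on $\mathbb T$ at $\theta(p)$.

(ii) If $G$ is $K_3$ or $K_{3,3}$, a continuum of shapes has singular values $\sigma(p)$.

*Proof:* For (ii), let $\Omega_0$ consist of the formations at whose direction vectors $\chi$ has rank $2N-5$. By analyticity and Lemma 1, this set is open and has full measure. By the constant rank theorem, the fiber of $\chi$ through $\theta(p)$ contains a curve in $\mathcal U$. Since $\Gamma$ is finite, this curve meets a continuum of orbits.

For (i), note that $N\ge4$. Let $\mathcal F\subset\mathbb T$ be the set of points fixed by some non-identity element of $\Gamma$. We first show that $\mathcal F$ is a finite union of compact submanifolds of dimension at most $2N-6$. The fixed set of each element is a closed subgroup of $\mathbb T$. Its dimension is that of the corresponding fixed space in $\mathbb R^E/\mathbb R\mathbf 1$.

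Consider an element $(\pi,+1)$ with $\pi(i)=j\ne i$. At least four edges meet $\{i,j\}$, because the other vertices span at most $2N-7$ edges. Among these edges only $ij$ can be fixed by $\pi$. So $\pi$ moves at least three edges and has at most $2N-5$ cycles on $E$. Its fixed space in $\mathbb R^E/\mathbb R\mathbf 1$ has dimension at most $2N-6$.

For an element $(\pi,-1)$, the dimension is the number of cycles of even length of $\pi$ on $E$. This is at most $N-2\le2N-6$.

*Finiteness.* Let $\mathcal N$ be the union of $\mathcal F$, the complement of $\mathcal U$, the critical set of $\chi$, and the set where $\bar R$ has a repeated eigenvalue. By Theorem 3, the last two are zero sets of nonzero analytic functions. Hence $\mathcal N$ is compact and null, and so is $\chi(\mathcal N)$. The map $\chi$ is a local diffeomorphism outside $\mathcal N$, so $\chi^{-1}(\chi(\mathcal N))$ is also compact and null. By Lemma 1, the set

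$$
\Omega_0=\{p\in\Omega:\ \chi(\theta(p))\notin\chi(\mathcal N)\}
$$

is open and has full measure.

For $p\in\Omega_0$, the fiber of $\chi$ through $\theta(p)$ is compact and discrete, hence finite. It lies in $\mathcal U$, so its $\Gamma$-orbits are exactly the shapes with singular values $\sigma(p)$.

The eigenvalues of $\bar R$ at $p$ are simple and positive. The singular values and the coefficients are therefore related by a local analytic diffeomorphism. The trace identity expresses any one singular value analytically through the others, which proves the statement about coordinates.

*Parity.* The compact set $\chi(\mathcal F)$ is a finite union of smooth images of manifolds of dimension at most $2N-6$. By transversality, paths in $\mathbb R^{2N-4}$ can be perturbed to avoid it. Hence $O=\mathbb R^{2N-4}\setminus\chi(\mathcal F)$ is open and connected.

The group $\Gamma$ acts freely on $\chi^{-1}(O)$. Since $\mathbb T$ is compact, $\chi$ induces a proper smooth map

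$$
\chi^{-1}(O)/\Gamma\longrightarrow O
$$

between manifolds without boundary of the same dimension. For such a map with connected target, the number of preimages has the same parity at all regular values. This is the invariance of the degree modulo two, used in the same way in [17]. The map $\chi$ is bounded, so some points of $O$ have no preimage. Every regular value therefore has an even number of preimages, and $\chi(\theta(p))$ is a regular value in $O$. $\blacksquare$

**Discussion 1.** In both cases of Theorem 4, at least two shapes have the singular values $\sigma(p)$. Thus, for every graph satisfying Assumption 1, almost every formation fails to be determined uniquely by its spectrum. The second shape is not a mirror image or a relabeling of the first, since these were identified in the definition of shape. In case (i), the proof gives no construction of the second shape.

## V. Application to Formation Control

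Let $p^*$ be a desired formation with edge lengths $d_{ij}$. Let $\beta(p)\in\mathbb R^E$ be the vector of distance errors $\|p_i-p_j\|-d_{ij}$. The singular values do not depend on the scale, so we fix one edge $g$ and define the index

$$
\Delta(p)=\|\sigma(p)-\sigma(p^*)\|+|\beta_g(p)| .
$$

**Corollary 1.** Under Assumption 1, let $G$ be neither $K_3$ nor $K_{3,3}$, and let $p^*\in\Omega_0$. There are constants $k_1,k_2>0$, depending on $p^*$, such that

$$
k_1\|\beta(p)\|\le\Delta(p)\le k_2\|\beta(p)\|
$$

for all $p$ near $p^*$. If fewer than $2N-4$ singular values are kept in $\Delta$, the index vanishes at formations arbitrarily close to $p^*$ with $\beta(p)\ne0$.

*Proof:* Near $p^*$, configurations modulo rigid motions form a manifold of dimension $2N-3$. The entries of $\beta$ are local coordinates on it, because $\bar R_{p^*}$ has full row rank. By Lemma 1 and Theorem 4, any $2N-4$ singular values together with $\beta_g$ are also local coordinates, and the remaining singular value is a smooth function of them. A smooth change of coordinates is locally bi-Lipschitz, which gives the inequalities. If one of the coordinates is omitted, varying it alone proves the last statement. $\blacksquare$

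**Remark 1.** Under the gradient law $\dot p=-k_v\bar R_p^T\beta$, which is the formation term of the virtual control in [1], the errors satisfy $\dot\beta=-k_v\bar R\beta$. The local decay rates are $k_v\sigma_k^2$. Under the hypotheses of Corollary 1, Theorem 4 shows that every sufficiently small change of these rates that preserves their sum is produced by a small change of the desired shape, with the same graph and gain.

**Example 2.** Consider the four-agent graph of [1], with sides $12,23,34,41$ and diagonal $13$. A schedule is given by the ordering $2,1,3,4$, the tree $\mathcal P=\{14,34\}$, the edges $f_1=12$ and $f_2=13$, and the reserved edge $g_0=23$. The loads of $Z_j$ and $t$ are $2$ and $1$ at the first step, and $1$ and $0$ at the second. Both steps are separating.

Hence the five singular values determine almost every quadrilateral up to a finite, even number of shapes, and they give a valid local shape index there. By Example 1, the square lies in the excluded null set, since no function of the singular values distinguishes it from a nearby rectangle. In particular, Theorem 4(i) cannot be extended from almost every formation to every formation.

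## VI. Conclusion

The inverse spectral problem for the normalized rigidity matrix has been studied for all planar minimally rigid graphs with at least three vertices. Except for $K_3$ and $K_{3,3}$, the trace identity is the only algebraic relation among the spectral coefficients, and the singular values determine almost every formation up to a finite, even number of shapes. Each exceptional graph has one further relation, and almost every formation on it can be deformed without changing the singular values. The exact number of shapes, redundantly rigid graphs, and formations in three dimensions are left for future work.
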